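# Selecting provisions at the best-subset rate under arbitrary collinearity when effects are generic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that trade depends on $s$ out of $p$ provision dummies through an unknown bounded function, with interactions of any order. Searching all subsets gives a mean squared error of order $(\log p)/n$ however collinear the provisions are, but takes time of order $p^s$. We show that a model with at most $s$ provisions and the same order of error can be found in time polynomial in $n$ and $p$, with an exponent that does not depend on $s$. This holds under sub-Gaussian errors for every matrix of dummies and every pattern of interactions, provided the main effects avoid a design-dependent set of small volume. The method also returns a list that contains every relevant provision. Any other listed provision agrees with a function of the relevant ones on all but $O(\log p)$ observations. Both orders are optimal. The constants are doubly exponential in $s$ and grow as the exceptional set shrinks. For log-linear effects, it suffices that the coefficients have separated subset sums. The results extend to three-way gravity models with bounded flows and independent country pairs.

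KEY WORDS: Best Subset Selection, Deep Trade Agreements, Lasso, Multicollinearity, Smoothed Analysis.

JEL CLASSIFICATION: C14, C52, C55, F14.

## 1 Introduction

A trade agreement is a bundle of provisions, and negotiators would like to know which parts of the bundle raise trade. Because agreements are drafted from common templates, the provision dummies are nearly or exactly linearly dependent. Breinlich, Corradi, Rocha, Ruta, Santos Silva, and Zylkin (2026) study 305 provisions in 282 agreements. They enlarge the lasso's selection in two ways. Their bootstrap lasso pools the provisions selected in resampled data, and their iceberg lasso adds provisions that predict the selected ones. The case for both methods rests on simulations, and the authors caution against reading the output as a definitive list.

Collinearity creates two separate obstacles. The first is statistical: provisions that differ on very few observations cannot be told apart. This obstacle is mild, since for fixed $s$ an exhaustive search needs only of the order of $\log p$ such observations. The second is computational. The lasso's guarantees require conditions on the design (Zhao and Yu, 2006; Bickel, Ritov, and Tsybakov, 2009), and without them its mean squared error can be of order $n^{-1/2}$ (Zhang, Wainwright, and Jordan, 2017). Even approximate subset selection with dummies is intractable in the worst case, under a standard complexity assumption (Foster, Karloff, and Thaler, 2015). Interactions add to the difficulty, as there are of the order of $p^s$ to consider.

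This paper shows that, for fixed $s$ and most values of the effects, the second obstacle costs only a constant factor. Fix any matrix of dummies, any $s$ relevant provisions, and any bounded pattern of interactions. For all but a fraction $\delta$ of the main effects in a given cube, our method matches the error bound of exhaustive search, up to a constant that does not depend on $n$, $p$, or the design. It uses no extra regressors and loses no extra power of $\log p$. Its running time is a constant times $(np)^C$, with $C$ absolute. It recovers the relevant set exactly whenever every other provision differs from each function of that set on a sufficiently large multiple of $\log p$ observations.

The method develops both ideas of Breinlich et al. (2026). A screening step pools many randomly perturbed lasso runs. It returns a short set of provisions, the tips of the iceberg, that approximately represents each relevant provision. A refinement step then exploits the fact that the regressors are dummies. When different bundles have different effects, a fitted effect reveals which relevant provisions an agreement contains. The two steps alternate, and each pass halves the error bound.

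These results bear on two literatures. For linear regression with unrestricted Gaussian covariates and fixed $s$, Kelner, Koehler, Meka, and Rohatgi (2023) lower the exponent of $p$ in the running time from $s$ to $s-\Omega(1/s)$. Chandrasekaran, Meka, and Stavropoulos (2025) obtain polynomial time for general designs when the relevant set is drawn at random. Their bound is polynomial in $s$, which ours is not, but it decays as $n^{-1/2}$ and their estimator need not be $s$-sparse.

With unrestricted interactions, the problem is known as learning juntas (Mossel, O'Donnell, and Servedio, 2004). Known worst-case algorithms take time $p^{\Omega(s)}$ (Valiant, 2015), and Vardi (2026) gives cryptographic lower bounds. Kalai, Samorodnitsky, and Teng (2009) and Chandrasekaran and Klivans (2025) obtain efficient algorithms by perturbing the distribution of the regressors, which must be a product distribution or a suitable Markov random field. Here the regressors are unrestricted, and genericity is asked of the effects, in the spirit of Meek (1995). We know of no earlier method that attains the best-subset rate with $s$ variables on all dummy designs in time whose exponent is free of $s$.

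Section 2 sets out the model. Section 3 states the results and describes the method, and Section 4 gives lower bounds. Section 5 concludes. The proofs are in the Appendix.

## 2 Data and Model

There are $n$ observations, indexed by $g$, and $p\ge2$ provisions $x_1,\dots,x_p\in\{0,1\}^n$, which form a matrix $X$. We place no restriction on $X$. The relevant provisions are $S=(j_1,\dots,j_s)$, and the effect for observation $g$ is
$$\mu_g=f(x_{gj_1},\dots,x_{gj_s}),\qquad f:\{0,1\}^s\to[0,1].$$
We call $f$ the *table*. It is $\Delta$*-separated* if its $2^s$ entries are pairwise at least $\Delta$ apart.

To say what generic means, write
$$f(c)=f_0(c)+\beta'c,\qquad \beta\in\mathcal B. \tag{1}$$
Here $f_0$ is arbitrary, and $\mathcal B\subset\mathbb R^s$ is a closed axis-parallel cube of side $\rho\le1$ on which $f$ stays in $[0,1]$. The researcher does not know $S$, $f_0$, $\beta$, or the location of $\mathcal B$.

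Each observation has an outcome $y_g$ and a weight $w_g\in[0,1]$. In ordinary regression $w_g=1$; general weights are needed for gravity. Put
$$\langle u,v\rangle=\sum_gw_gu_gv_g,\qquad \|u\|^2=\langle u,u\rangle,\qquad w(A)=\sum_{g\in A}w_g.$$
The *distance* between binary vectors $u$ and $v$ is $\|u-v\|^2$, the weight of the observations on which they differ. It satisfies the triangle inequality.

A *cell* is the set of observations on which at most $2s$ given provisions take given values. Our only assumption on the errors $\xi_g=y_g-w_g\mu_g$ is the following, where $\Lambda\ge1$.

**Condition N($\Lambda$).** Every cell $A$ satisfies $\left|\sum_{g\in A}\xi_g\right|\le\sqrt{\Lambda w(A)}+\Lambda$.

The condition is deterministic, and Section 3.2 verifies it with $\Lambda$ of order $s\log p$. Finally, a *model* is a $[0,1]$-valued function of at most $s$ provisions, viewed as a vector in $\mathbb R^n$. Best subset selection minimizes
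$$\mathcal Q(\phi)=\sum_g(w_g\phi_g^2-2y_g\phi_g)$$
over all models.

## 3 Selecting the Provisions

### 3.1 Main Results

Throughout, $C$ denotes an absolute constant. Running times count arithmetic operations and random draws at unit cost, and count the solution of a convex program as a polynomial-time step.

**Theorem 1.** *Let $s\ge1$, $\delta,\rho\in(0,1]$, and $K=(2/(\delta\rho))^{(2s)^{Cs}}$. There is a randomized algorithm with input $(X,w,y,s,\delta,\rho,\Lambda)$ and running time at most $K(np)^C$ that has the following property.*

*For every $X,w,S,f_0,\mathcal B$, and $\Lambda$, there is a set $\mathcal E\subset\mathcal B$ of relative volume at most $\delta$. For every $\beta\in\mathcal B\setminus\mathcal E$ and every $y$ satisfying N($\Lambda$), the algorithm returns, with probability at least $1-\delta$:*

*(a) a model $\hat\mu$ with $\|\hat\mu-\mu\|^2\le K\Lambda$;*

*(b) a list of provisions that contains $S$, each member of which is within distance $K\Lambda$ of a binary function of the provisions in $S$.*

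In particular, the list equals $S$ if every other provision is farther than $K\Lambda$ from all such functions. Linear dependencies among the irrelevant provisions play no role.

Applied work usually takes effects to be additive in logarithms. The exceptional set is then explicit and does not depend on the design.

**Theorem 2.** *Suppose that $f(c)=\exp(\beta_0+\beta'c)$ is $\Delta$-separated and takes values in $[e^{-H},1]$, with $H\ge1$. Given $(X,w,y,s,\Delta,H,\Lambda)$, a deterministic algorithm achieves (a) and (b) with $K=(2^se^H/\Delta)^C$, for every $X,w,S$ and every $y$ satisfying N($\Lambda$). Its running time is at most $(2/\Delta)^{C2^s}(npH)^C$.*

Such a table is separated for some $\Delta>0$ exactly when the subset sums of $\beta$ are distinct.

### 3.2 Regression and the Gravity Model

Let $Y_{odt}$ be the flow from origin $o$ to destination $d$ in year $t$. We condition on the provisions and the fixed effects. Suppose that
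$$\mathrm E\,Y_{odt}=F_{odt}\exp(\alpha_{ot}+\gamma_{dt}+\eta_{od}).$$
The factor $F_{odt}$ equals one when no agreement is in force. Otherwise it equals $\bar F$ times the entry of $f$ for that agreement, where $\bar F$ is a known bound.

For observation $g$, take a pair $(o,d)$ that has an agreement in year $t$ and none in year $t'$. Choose $o'$ and $d'$ so that $(o,d')$, $(o',d)$, and $(o',d')$ have no agreement in either year. Set
$$y_g=Y_{odt}Y_{o'd't}Y_{od't'}Y_{o'dt'}/\bar F,\qquad w_g=Y_{odt'}Y_{o'd't'}Y_{od't}Y_{o'dt}. \tag{2}$$
The two products contain the same fixed effects. If the four pairs are independent, it follows that $\mathrm Ey_g=\mu_g\mathrm Ew_g$. This differencing follows Jochmans (2017) and Yang and Zhang (2023).

**Corollary 1.** *Let $\Gamma=\log(3(2p+1)^{2s}/\delta)$, and draw $\beta$ uniformly from $\mathcal B$, independently of $X$. In each of the following cases, (a) and (b) hold with probability at least $1-3\delta$.*

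*(i) Regression: $w\equiv1$ and $y=\mu+\mu^\circ+e$. The remainder $\mu^\circ$ is any vector with $\|\mu^\circ\|^2\le\Omega$, and $\mathrm E[\exp(u'e)\mid X,\beta]\le\exp(\sigma^2u'u/2)$ for all $u$. Take $\Lambda=1+2\Omega+4\sigma^2\Gamma$.*

*(ii) Gravity: the data are given by (2), the $4n$ pairs used are distinct and independent, and the flows are bounded and scaled so that $y_g,w_g\le1$. The joint law of the flows without agreements does not depend on $\beta$. Take $\Lambda=8\Gamma$.*

Case (i) gives a mean squared error of order $(\Omega+\log p)/n$ for fixed $s,\delta,\rho,\sigma$, so sparsity need only be approximate. Case (ii) allows zero flows, heteroskedasticity, serial dependence, and as few as two years of data. No fixed effect is estimated.

### 3.3 Implementing the Selection

#### The screening step

This step applies to any vectors $v_1,\dots,v_p$ in the unit ball of a Euclidean space. Its input is a vector of scores $b_k$, which approximate $\langle v_k,\theta\rangle$ for an unknown $\theta$. For a set of indices $T$ and a penalty $\lambda$, the lasso fit is $G_T[b]=\sum_{k\in T}\omega_kv_k$, where $\omega$ minimizes
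$$\tfrac12\Big\|\sum_{k\in T}\omega_kv_k\Big\|^2-\sum_{k\in T}\omega_kb_k+\lambda\|\omega\|_1. \tag{3}$$

Given an integer $m\ge1$ and $\varepsilon\in(0,1/2]$, set
$$\kappa=\lceil280m^2/\varepsilon^3\rceil^{-1},\quad\lambda_i=5m\kappa^i,\quad q=\lceil5mp^{1/m}/\lambda_m^2\rceil,\quad\tau=\sqrt{2\log(40mp)}.$$
A *replication* starts with the candidates $U_0=\{1,\dots,p\}$ and runs rounds $i=1,\dots,m$:

1. Draw $N$ uniformly from $\{0,\dots,q-1\}$. Form a batch $T_i$ from $N$ independent uniform draws from $U_{i-1}$.
2. Using the penalty $\lambda_i$ and a fresh standard normal vector $\zeta_i$, compute $\psi_i=G_{U_{i-1}}[b]-G_{T_i}[b]+(\lambda_i/\tau)\zeta_i$.
3. Keep the candidates $U_i=\{k\in U_{i-1}:|\langle v_k,\psi_i\rangle|>4\lambda_i\}$.

Batches are empty once no candidates remain, and a replication is abandoned if (3) has no minimizer. The output $J$ is the union of all batches from $\lceil160p^{1/m}/\varepsilon\rceil$ independent replications.

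Put $L=(2m/\varepsilon)^{19m}$. A set $T$ *represents* $j$ if $\|v_j-\sum_{k\in T}\omega_kv_k\|\le\varepsilon$ for some $\omega$ with $\|\omega\|_1\le L$.

**Theorem 3.** *The output always satisfies $|J|\le Lp^{2/m}$. Fix $j$ and a vector $\theta_0$. Suppose that $\theta(t)=\theta_0+tv_j$ has norm at most one for all $t$ in a closed interval $I$ of length at most one. Then the following holds for all $t\in I$ outside a set of measure at most $\varepsilon$. For every $b$ with $\max_k|b_k-\langle v_k,\theta(t)\rangle|\le1/L$, the set $J$ represents $j$ with probability at least $1-\varepsilon$.*

The tolerance $1/L$ does not depend on $p$, and this is what allows Theorem 1 to reach the optimal order. The added noise is too small to conceal $t$. Yet with probability of order $p^{-1/m}$, a replication behaves as if it had seen only rounded values of $t$. Taking the union turns that small probability into a guarantee.

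Sampling constraints and retaining the violated ones is due to Clarkson (1995), and Wang, Nan, Rosset, and Zhu (2011) run the lasso on random batches. Adding noise to limit adaptivity follows Dwork et al. (2015). Repeated perturbation is also used in nearest-neighbor search (Panigrahy, 2006).

#### The refinement step

For Theorem 1, put $\Delta=\delta\rho4^{-s}/2$. A *trial table* is a table $\tilde f$ whose entries are multiples of $\Delta/8$. To *decode* a vector $\phi$ with $\tilde f$, assign to each $g$ a pattern $c\in\{0,1\}^s$ minimizing $|\phi_g-\tilde f(c)|$. The coordinates of these patterns form binary vectors $z_1,\dots,z_s$. Sarvotham, Baron, and Baraniuk (2006) use distinct sums in a related way, for designed, noiseless measurements.

A *stage* takes a vector $\phi$, an error bound $E$, and an accuracy $\nu$. It sets $a=16E/\Delta^2$, $r=2s^2a$, and
$$\varepsilon_1=\nu,\qquad L_i=(4s/\varepsilon_i)^{38s},\qquad\varepsilon_{i+1}=\frac{\varepsilon_i}{1+L_i},\qquad M=6^s\prod_{i=1}^s(1+L_i).$$
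It groups the provisions into clusters at scale $a$ without using $y$, as in Lemma 5 below. It then takes four steps.

1. *Locate.* Decode $\phi$ with every trial table. Each time, form all tuples $h=(h_1,\dots,h_s)$ in which $h_i$ is the center of a cluster with a member within distance $a$ of $z_i$.

2. *Screen.* For each $h$, let $\Pi$ take weighted averages within the cells of $h$, using simple averages in cells of zero weight. Put $u_k=x_k-\Pi x_k$, and reset $u_k$ to zero if $\|u_k\|^2>r$. Run the screening step with $v_k=u_k/\sqrt r$, $b_k=y'u_k/r$, and $m=2s$. Do so once for each of $\varepsilon_1,\dots,\varepsilon_s$, obtaining $J_1,\dots,J_s$.

3. *Fit.* For each $h$, minimize $\mathcal Q$ over the convex set $\Phi_h$ of vectors $\phi_0+\phi_1$. Here $\phi_0$ is a $[0,1]$-valued function of $h$. The vector $\phi_1$ is a combination, with coefficients of $\ell_1$ norm at most $M$, of the regressors
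$$1\{h=c\}\prod_{i\in V}u_{k_i},\qquad c\in\{0,1\}^s,\quad\emptyset\ne V\subset\{1,\dots,s\},\quad k_i\in J_i. \tag{4}$$

4. *Select.* Decode every fit with every trial table, and replace each $z_i$ by a nearest provision. Minimize $\mathcal Q$ over the models that use those provisions. Return the model with the smallest $\mathcal Q$ overall.

Appendix B shows that a stage halves $E$, specifies the sequence of stages, and constructs the list.

### 3.4 Discussion and caveats

The constants are far too large to give useful guarantees for a few hundred agreements, and we draw no empirical conclusion about particular provisions. The theorems concern the procedure above, not the original bootstrap and iceberg lassos. The exceptional set in Theorem 1 depends on the design, so a design chosen with knowledge of $\beta$ is not covered. Neither is the case of equal effects, which is implicit in measuring depth by counting provisions. Corollary 1(ii) holds the fixed effects constant as $\beta$ varies, although Theorem 2 needs no such restriction. Finally, any causal reading depends on the maintained model for the conditional mean.

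## 4 Lower Bounds

The next result shows that the order $\log p$ is necessary. It also gives evidence that the exceptional set and the doubly exponential constant are necessary. Parts (ii) and (iii) concern randomized algorithms on rational inputs, with computable $K$.

**Proposition 1.**

*(i) Let $p\ge2^{12}$ and $N=\lfloor(\log p)/2\rfloor$. Take $s=1$, unit weights, independent standard normal errors, $f(c)=\beta c$ with any $\beta\in[1/2,1]$, and $S$ uniform. There is a design on which no method achieves $\|\hat\mu-\mu\|^2<N/8$ with probability above $1/3$. Nor does any method achieve (b) with distances below $N$ with probability above $1/3$.*

*(ii) Suppose that Theorem 1(a) held with $\mathcal E$ empty, for $\delta=1/20$, $\rho=1/(2s)$, and some $K=K(s)$. Then Set Cover with budget $s$ would have a randomized fixed-parameter algorithm.*

*(iii) Suppose that Theorem 1(a) held with $K=2^{2^{o(s)}}$ in both the error and the running time, for $\delta=1/20$ and $\rho=2^{-s}/(40s)$. Then Test Cover with budget $s$ would have a randomized algorithm with running time $2^{2^{o(s)}}$ times a polynomial.*

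Set Cover is W[2]-complete, and part (ii) adapts the known hardness of feature selection (Cotta and Moscato, 2003). Test Cover asks for $s$ sets from a given family that separate every pair of items. Chakraborty, Foucaud, Majumdar, and Tale (2024, Theorem 3) show that the exponential time hypothesis excludes deterministic algorithms for it with the running time in (iii).

## 5 Conclusions

When a fixed number of provisions matter and their effects are generic, collinearity among the dummies does not separate efficient methods from exhaustive search by more than a constant factor in the error bound. This remains true under arbitrary interactions. The ambiguity that is left concerns provisions that nearly coincide with functions of the relevant ones, and it occurs at the resolution of $\log p$ observations that limits every method. Whether the statistical constant can be made small enough for existing trade data remains open.

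## Appendix A: Proof of Theorem 3

Let $\|\theta\|\le1$. Write $G_T(\theta)$ for the lasso fit with the exact scores $\langle v_k,\theta\rangle$, and put $R_T(\theta)=\theta-G_T(\theta)$. By the first-order conditions of (3), $R_T(\theta)$ is the projection of $\theta$ onto the convex set
$$\{u:|\langle v_k,u\rangle|\le\lambda\text{ for all }k\in T\},$$
which contains zero. Hence $\|G_T(\theta)\|\le1$, the maps $G_T$ and $R_T$ are 1-Lipschitz, and
$$\|R_T(\theta)-R_T(\tilde\theta)\|^2\le\langle R_T(\theta)-R_T(\tilde\theta),\theta-\tilde\theta\rangle. \tag{5}$$

**Lemma 1.** *With exact scores, any minimizer of (3) has $\|\omega\|_1\le1/(2\lambda)$. If every score has error at most $\eta\le\lambda/2$, a minimizer exists and $\|G_T[b]-G_T(\theta)\|^2\le3\eta/(2\lambda)$.*

*Proof.* The objective is zero at $\omega=0$ and is at least $-\frac12+(\lambda-\eta)\|\omega\|_1$. This gives existence and the first claim. It also gives $\|\hat\omega\|_1\le1/\lambda$ for a minimizer $\hat\omega$ with inexact scores. Subtract the two first-order conditions and multiply by $\hat\omega-\omega$. Since the subdifferential of $\|\cdot\|_1$ is monotone,
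$$\|G_T[b]-G_T(\theta)\|^2\le\eta\|\hat\omega-\omega\|_1\le3\eta/(2\lambda).\qquad\square$$

Call $k$ a *violator* for $T$ if $|\langle v_k,R_T(\theta)\rangle|>2\lambda$.

**Lemma 2.** *Fix $\theta$ and a nonempty set $U$, and draw a batch $T$ from $U$ as in the screening step. The expected fraction of violators in $U$ is at most $1/(q\lambda^2)$.*

*Proof.* Suppose that adding an index changes the residual from $R$ to $R^+$. Then $R^+$ lies in the convex set onto which $R$ is the projection, so
$$\|\theta-R^+\|^2\ge\|\theta-R\|^2+\|R-R^+\|^2.$$
If the added index was a violator, then $\|R-R^+\|\ge\lambda$. As $\|\theta-R\|^2$ stays in $[0,1]$, at most $\lambda^{-2}$ of $q$ successive draws are violators for the preceding draws. The probability that draw $N+1$ is such a violator equals the expected fraction of violators after $N$ draws. Averaging over $N$ gives the claim. $\square$

**Lemma 3.** *Let $\lambda^{-2}\le L$, and suppose that $T$ does not represent $j$. Then the set $\{t\in I:|\langle v_j,R_T(\theta(t))\rangle|\le7\lambda\}$ has diameter at most $14\lambda/\varepsilon^2$.*

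*Proof.* Suppose that it contains $t$ and $\tilde t$ with $d=t-\tilde t>14\lambda/\varepsilon^2$. Denote the corresponding fits and residuals by $G,\tilde G$ and $R,\tilde R$. By (5), $\|R-\tilde R\|^2\le14\lambda d\le\varepsilon^2d^2$. Moreover,
$$v_j=(G-\tilde G)/d+(R-\tilde R)/d.$$
The second term has norm at most $\varepsilon$. By Lemma 1, the first has coefficients of $\ell_1$ norm at most $1/(\lambda d)\le L$. So $T$ represents $j$, a contradiction. $\square$

*Proof of Theorem 3.* We have $\kappa^{-1}\le(2m/\varepsilon)^6$, so $1/L\le\kappa^{3m}/4$ and $\lambda_m^{-2}\le L$. Also $q\le p^{1/m}\kappa^{-2m}$. Therefore $|J|\le161p^{1/m}mq/\varepsilon\le Lp^{2/m}$.

*An ideal replication.* Let $t_i$ be $t$ rounded down to the grid $\min I+\kappa^i\mathbb Z$. The grids are nested because $\kappa^{-1}$ is an integer. The *ideal* replication uses the exact scores of $\theta(t_i)$ in round $i$. Call that round *unlucky* if $T_i$ does not represent $j$ and
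$$|\langle v_j,R_{T_i}(\theta(t))\rangle|\le7\lambda_i. \tag{6}$$

Fix the random numbers that drive the replication, and let $t$ vary. The batch $T_i$ then depends on $t$ only through $t_{i-1}$. Apart from the right endpoint of $I$, this takes at most $\kappa^{-(i-1)}$ values. By Lemma 3, the values of $t$ for which round $i$ is unlucky have measure at most
$$\kappa^{-(i-1)}\cdot14\lambda_i/\varepsilon^2=70m\kappa/\varepsilon^2\le\varepsilon/(4m).$$
By Fubini's theorem and Markov's inequality, the values of $t$ for which some round is unlucky with probability above $1/4$ have measure at most $\varepsilon$. They form the exceptional set, which does not depend on $b$. Fix $t$ outside it.

*The ideal replication succeeds with probability at least one half.* With probability at least $19/20$, we have $|\langle v_k,\zeta_i\rangle|\le\tau$ for all $i$ and $k$. Now $G_{U_{i-1}}-G_{T_i}=R_{T_i}-R_{U_{i-1}}$, and $|\langle v_k,R_{U_{i-1}}\rangle|\le\lambda_i$ for $k\in U_{i-1}$. On that event, therefore,
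$$|\langle v_k,\psi_i\rangle-\langle v_k,R_{T_i}(\theta(t_i))\rangle|\le2\lambda_i\qquad(k\in U_{i-1}). \tag{7}$$
In particular, every member of $U_i$ is a violator.

By Lemma 2 and Markov's inequality, the violators make up a fraction $p^{-1/m}$ or more of a nonempty $U_{i-1}$ with conditional probability at most $1/(5m)$. Thus, with probability at least $1-\frac1{20}-\frac15-\frac14=\frac12$, inequality (7) holds, $U_m$ is empty, and no round is unlucky.

On this event $j$ is dropped in some round $i$. Then (7) gives $|\langle v_j,R_{T_i}(\theta(t_i))\rangle|\le6\lambda_i$. Since $|t-t_i|\le\lambda_i$, inequality (6) follows. The round is not unlucky, so $T_i$ represents $j$.

*Comparison with an actual replication.* Given $U_{i-1}$ and $T_i$, each of the two lasso fits differs between the ideal and actual replications by at most $\kappa^i+\kappa^i/2$. The first term comes from rounding $t$, and the second from Lemma 1 with $\eta=1/L$. The two conditional laws of $\psi_i$ are therefore normal, with the same covariance and with means at most $3\kappa^i$ apart. The batches are drawn by the same rule in both replications.

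By the chain rule, the Kullback–Leibler divergence of the ideal law from the actual law satisfies
$$\mathrm{KL}\le\sum_{i=1}^m\frac{9\kappa^{2i}\tau^2}{2\lambda_i^2}\le\frac{\log(40mp)}{2m}.$$
Let $P$ be the probability that some batch of an actual replication represents $j$. Applying the data-processing inequality to this event gives $\mathrm{KL}\ge\frac12\log(1/P)-\log2$. Hence
$$P\ge\tfrac14(40mp)^{-1/m}\ge p^{-1/m}/160.$$
All replications fail with probability at most $e^{-1/\varepsilon}\le\varepsilon$. $\square$

## Appendix B: Proofs of Theorems 1 and 2

Put $\Lambda_1=4^s\Lambda$. When applying Theorem 3, we identify vectors that agree on all observations of positive weight. Note that
$$\mathcal Q(\phi)-\mathcal Q(\mu)=\|\phi-\mu\|^2-2\xi'(\phi-\mu). \tag{8}$$

**Lemma 4.** *Assume N($\Lambda$). Every $[-1,1]$-valued function $\phi$ of at most $2s$ provisions satisfies*
$$|\xi'\phi|\le\sqrt{\Lambda_1}\|\phi\|+\Lambda_1. \tag{9}$$
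*If $\phi$ and $\tilde\phi$ are models with $\mathcal Q(\tilde\phi)\le\mathcal Q(\phi)$, then $\|\tilde\phi-\mu\|^2\le3\|\phi-\mu\|^2+16\Lambda_1$.*

*Proof.* For (9), apply N($\Lambda$) to the at most $4^s$ cells on which $\phi$ is constant, and use the Cauchy–Schwarz inequality. For any model, (9) gives $2|\xi'(\phi-\mu)|\le\frac12\|\phi-\mu\|^2+4\Lambda_1$. Substituting this into (8) for both models proves the second claim. $\square$

The next lemma is the ball-growing construction of Awerbuch and Peleg (1990).

**Lemma 5.** *From $(X,w,s,a)$, one can partition the provisions into clusters in polynomial time so that:*

*(i) each cluster has a center, itself a provision, within distance $2sa$ of all its members;*

*(ii) for any binary vector $z$, at most $1+p^{1/s}\log p$ clusters have a member within distance $a$ of $z$.*

*Proof.* Work in phases. At the start of a phase, all unclustered provisions are available. Take the first available provision as a center, and let $B_i$ be the set of available provisions within distance $2ai$ of it. Some $i\in\{0,\dots,s-1\}$ has $|B_{i+1}|\le p^{1/s}|B_i|$, since otherwise $|B_s|>p$. For the least such $i$, make $B_i$ a cluster and make $B_{i+1}$ unavailable. Repeat until nothing is available.

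Each phase clusters at least a fraction $p^{-1/s}$ of the remaining provisions, so there are at most $1+p^{1/s}\log p$ phases. Clusters from the same phase are more than $2a$ apart, so at most one of them comes within distance $a$ of $z$. $\square$

**Lemma 6.** *If $f$ is $\Delta$-separated, there is a trial table that decodes every $\phi$ with $\|z_i-x_{j_i}\|^2\le16\|\phi-\mu\|^2/\Delta^2$ for all $i$.*

*Proof.* Round the entries of $f$ down to multiples of $\Delta/8$. If $|\phi_g-\mu_g|<\Delta/4$, then $\phi_g$ is within $3\Delta/8$ of the correct rounded entry and more than $5\Delta/8$ from every other. The remaining observations have weight at most $16\|\phi-\mu\|^2/\Delta^2$. $\square$

**Lemma 7.** *Let $\nu\le\nu_*:=\Delta^2/(2^8s^33^s)$ and $E\ge\Lambda_1M^2/\nu^4$. There is a subset of $\mathcal B$ of relative volume at most $s\nu/\rho$, depending on neither $y$ nor $\phi$, with the following property. Suppose that $\beta$ lies outside it, $f$ is $\Delta$-separated, N($\Lambda$) holds, and $\|\phi-\mu\|^2\le E$. Then, with probability at least $1-s\nu$, the stage returns a model with squared error at most $E/2$.*

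*Proof.* Since $r\ge E$, we have
$$\sqrt{\Lambda_1/r}\le\nu^2/M. \tag{10}$$

*Step 1.* Let $h_i$ be the center of the cluster of $j_i$. By Lemma 6, this tuple $h$ is among those formed. It is determined by $(X,w,S,a)$ and does not depend on $\beta$, $y$, or $\phi$. We consider only this tuple from now on.

By Lemma 5, the observations on which $h$ differs from $(x_{j_1},\dots,x_{j_s})$ have weight at most $2s^2a=r$. The map $\Pi$ is the orthogonal projection onto functions of $h$. Hence $\|x_{j_i}-\Pi x_{j_i}\|^2\le r$, so no $u_{j_i}$ is reset. Likewise, for every $\beta\in\mathcal B$,
$$\|\mu-\Pi\mu\|^2\le\|\mu-f(h)\|^2\le r.$$

*Step 2.* Put $\theta=(\mu-\Pi\mu)/\sqrt r$, so that $\|\theta\|\le1$. When only $\beta_i$ varies, (1) shows that $\theta=\theta_0+\beta_iv_{j_i}$. Each $u_k$ is a $[-1,1]$-valued function of at most $s+1$ provisions. By (9) and (10),
$$|b_k-\langle v_k,\theta\rangle|=|\xi'u_k|/r\le2\sqrt{\Lambda_1/r}\le1/L_i.$$
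Theorem 3 therefore applies on every segment of $\mathcal B$ parallel to axis $i$. Its exceptional set is defined by a probability that is a Borel function of $\beta$. By Fubini's theorem, these sets together have relative volume at most $\sum_i\varepsilon_i/\rho\le s\nu/\rho$.

Take $\beta$ outside them. With probability at least $1-s\nu$, there are vectors $\tilde u_i=\sum_{k\in J_i}\omega_{ik}u_k$, for $i=1,\dots,s$, with
$$\sum_k|\omega_{ik}|\le L_i,\qquad\|\tilde u_i-u_{j_i}\|\le\varepsilon_i\sqrt r.$$

*Step 3.* Put $\tilde x_i=\Pi x_{j_i}+\tilde u_i$. Then $\|\tilde x_i-x_{j_i}\|\le\varepsilon_i\sqrt r$, and the entries of $\tilde x_i$ are at most $1+L_i$ in absolute value. Extend $f$ to the multilinear polynomial $\sum_Vf_V\prod_{i\in V}c_i$. Its coefficients satisfy $|f_V|\le2^{|V|}$, so $\sum_V|f_V|\le3^s$.

In each monomial, replace $x_{j_i}$ by $\tilde x_i$ in increasing order of $i$. Replacement $i$ changes the monomial by a vector of norm at most $\varepsilon_i\sqrt r\prod_{l<i}(1+L_l)=\nu\sqrt r$. Thus $\phi^*=f(\tilde x_1,\dots,\tilde x_s)$ satisfies
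$$e_*:=\|\phi^*-\mu\|\le s3^s\nu\sqrt r.$$
Now expand $\phi^*$ in the $\tilde u_i$. The leading term $f(\Pi x_{j_1},\dots,\Pi x_{j_s})$ is a $[0,1]$-valued function of $h$. The other terms combine the regressors (4), with coefficients of total size at most $3^s2^s\prod_i(1+L_i)=M$. So $\phi^*\in\Phi_h$.

Each regressor (4) is bounded by one, has norm at most $\sqrt r$, and depends on at most $2s$ provisions. Write a difference of two members of $\Phi_h$ as $d=d_0+d_1$, following the definition of $\Phi_h$. Then $\|d_1\|\le2M\sqrt r$, and (9) gives $|\xi'd_1|\le4M\sqrt{\Lambda_1r}$. Applying (9) to $d_0$, with $\|d_0\|\le\|d\|+2M\sqrt r$, yields
$$|\xi'd|\le\sqrt{\Lambda_1}\|d\|+7M\sqrt{\Lambda_1r}. \tag{11}$$

Let $\hat\phi$ be the fit, and put $e=\|\hat\phi-\mu\|$. Since $\mathcal Q(\hat\phi)\le\mathcal Q(\phi^*)$, equations (8) and (11) give
$$e^2\le e_*^2+2\sqrt{\Lambda_1}(e+e_*)+14M\sqrt{\Lambda_1r}.$$
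Use $2\sqrt{\Lambda_1}e\le e^2/2+2\Lambda_1$ and $2\sqrt{\Lambda_1}e_*\le e_*^2+\Lambda_1$, followed by (10), to obtain
$$e^2\le4e_*^2+34M\sqrt{\Lambda_1r}\le8s^29^s\nu^2r. \tag{12}$$

*Step 4.* Decode $\hat\phi$ with the table of Lemma 6. The provision $k_i$ nearest to $z_i$ is within distance $32e^2/\Delta^2$ of $x_{j_i}$. So the model $f(x_{k_1},\dots,x_{k_s})$ has squared error at most $32se^2/\Delta^2$. The returned model has no larger value of $\mathcal Q$. By Lemma 4, (12), and $\Lambda_1\le\nu^2r$, its squared error is at most
$$96se^2/\Delta^2+16\Lambda_1\le784s^39^s\nu^2r/\Delta^2\le2^{15}s^59^s\nu^2E/\Delta^4\le E/2.\qquad\square$$

*Proof of Theorem 1.* The difference between any two entries of $f$ has slope $\pm1$ in some $\beta_i$. It is therefore smaller than $\Delta$ in absolute value on at most a fraction $2\Delta/\rho$ of $\mathcal B$. Summing over pairs of entries, $f$ is $\Delta$-separated outside a fraction $4^s\Delta/\rho=\delta/2$.

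*The stages.* For $\nu\le\nu_*$ we have $\varepsilon_i\le1/(4s)$, so $1+L_i\le\varepsilon_i^{-77s}$ and $\varepsilon_{i+1}\ge\varepsilon_i^{78s}$. Since $6^s\nu\le1$,
$$M=6^s\nu/\varepsilon_{s+1}\le\nu^{-(78s)^s}.$$
Put
$$D=2(78s)^s+4,\qquad E_0=\Lambda_1(4D^2/\nu_*)^D,\qquad E_\ell=2^\ell E_0,\qquad\nu_\ell=\nu_*/\ell^2.$$
Because $\ell^{2D}\le(2D)^{2D}2^\ell$, we have $E_\ell\ge\Lambda_1\nu_\ell^{-D}$. So Lemma 7 applies to $(E_\ell,\nu_\ell)$ for every $\ell\ge1$.

Let $\bar\ell$ be the least $\ell\ge0$ with $E_\ell\ge n$. Start from the zero model, whose squared error is at most $n$. Run the stages $\ell=\bar\ell,\dots,1$ with fresh random draws, passing each output to the next stage.

The exceptional sets of the stages have total relative volume at most $2s\nu_*/\rho\le\delta/2$. Let $\mathcal E$ be their union with the set on which $f$ is not $\Delta$-separated. Outside $\mathcal E$, the total failure probability is at most $2s\nu_*\le\delta$. On success, the final model satisfies $\|\hat\mu-\mu\|^2\le E_0$, which proves (a).

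*The list.* List $k$ if some $(1/\Delta)$-Lipschitz function $\Psi:\mathbb R\to\mathbb R$ satisfies $\|x_k-\Psi(\hat\mu)\|^2\le E_0/\Delta^2$. Checking this is a quadratic program in at most $2^s$ variables.

Let $j\in S$. Separation and linear interpolation give such a Lipschitz function with $x_j=\Psi(\mu)$. Then $\|x_j-\Psi(\hat\mu)\|^2\le E_0/\Delta^2$, so $j$ is listed. Conversely, a listed $k$ has $\|x_k-\Psi(\mu)\|^2\le4E_0/\Delta^2$. Rounding $\Psi(\mu)$ to $\{0,1\}$ gives a binary function of the provisions in $S$ within distance $16E_0/\Delta^2$ of $x_k$. The ratio $16E_0/(\Delta^2\Lambda)$ is at most $(2/(\delta\rho))^{(2s)^{Cs}}$, which proves (b).

*Running time.* There are at most $1+\log_2n$ stages and at most $(9/\Delta)^{2^s}$ trial tables. The number of tuples per table is at most
$$(1+p^{1/s}\log p)^s\le p(1+\log p)^s\le3\,s!\,p^2.$$
Since $|J_i|\le L_ip^{1/s}$, there are at most $Mp$ regressors (4). Each screening run and each convex program has size polynomial in $n$, $p$, and $M$. Finally, $M\le\nu_\ell^{-D}\le2nE_0/\Lambda_1$ at every stage. The stated bound follows. $\square$

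*Proof of Theorem 2.* Use the given $\Delta$. Take $\nu=\nu_*$ at every stage, and $E_0=\Lambda_1\exp(4H)/\nu_*^4$. Omit the screening runs. Replace the fit by $\hat\phi=\exp(\hat\chi)$, where $\hat\chi$ minimizes the Poisson criterion $\sum_g(w_g\exp(\chi_g)-y_g\chi_g)$ over the vectors
$$\chi=\chi_0+\sum_{k=1}^p\omega_ku_k\in[-H,0]^n.$$
Here $\chi_0$ is a $[-H,0]$-valued function of $h$, and $\|\omega\|_1\le H$.

Consider the tuple $h$ from Step 1 of Lemma 7. The range of $\beta'c$ has length $\|\beta\|_1$, so $\|\beta\|_1\le H$. Hence $\log\mu=\Pi\log\mu+\sum_i\beta_iu_{j_i}$ is feasible. Put $d=\hat\chi-\log\mu$. Strong convexity of the exponential on $[-H,0]$ and the argument for (11), applied to $d/H$ with $M=1$, give
$$\tfrac12\exp(-H)\|d\|^2\le\xi'd\le\sqrt{\Lambda_1}\|d\|+7H\sqrt{\Lambda_1r}.$$
It follows that
$$\|\hat\phi-\mu\|^2\le\|d\|^2\le32\exp(2H)\sqrt{\Lambda_1r}\le32\nu_*^2r.$$
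So the final bound in (12) holds. Step 4, the iteration, and the construction of the list are unchanged. The counts of tables and tuples give the running time. $\square$

## Appendix C: Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* There are at most $(2p+1)^{2s}$ cells. Fix one, $A$.

In case (i), with probability at least $1-2e^{-\Gamma}$,
$$\Big|\sum_{g\in A}\xi_g\Big|\le\sqrt{|A|}\big(\sqrt\Omega+\sigma\sqrt{2\Gamma}\big)\le\sqrt{\Lambda|A|}.$$

In case (ii), given $\beta$, the $\xi_g$ are independent and centered. They satisfy $|\xi_g|\le1$ and $\mathrm E\xi_g^2\le2\mathrm Ew_g$. Put $\bar w=\mathrm Ew(A)$. By the Bernstein and Chernoff inequalities, with probability at least $1-3e^{-\Gamma}$,
$$\Big|\sum_{g\in A}\xi_g\Big|\le\sqrt{4\bar w\Gamma}+\Gamma,\qquad w(A)\ge\bar w-\sqrt{2\bar w\Gamma}.$$
The second inequality gives $\bar w\le2w(A)+2\Gamma$. The first bound is then at most $\sqrt{8\Gamma w(A)}+8\Gamma$.

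In both cases a union bound gives N($\Lambda$) with probability at least $1-\delta$. The weights are independent of $\beta$, since in (2) they involve only flows without agreements. So $\beta\notin\mathcal E$ with probability at least $1-\delta$, and Theorem 1 applies. $\square$

*Proof of Proposition 1.* (i) Let the provisions be the indicators of $p$ disjoint blocks of $N$ observations. Each of the $p$ laws of $y$ has divergence at most $N/2$ from the standard normal law. By Fano's inequality, no method identifies $S$ with probability above $\frac14+\log2/\log p\le\frac13$, even if $\beta$ is known.

The $p$ mean vectors are at squared distance at least $N/2$ from one another, so an estimate with squared error below $N/8$ identifies $S$. Every irrelevant provision is at distance at least $N$ from all four binary functions of the relevant one, so a list as described also identifies $S$.

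(ii) Let the provisions be the sets. Take one row for each element, recording the sets that contain it, and one row of zeros. Repeat each row more than $8K$ times. Put $w\equiv1$, with $y=1/2$ on the element rows and $y=0$ on the zero rows.

If a cover of size $s$ exists, these data satisfy N(1) with $f_0(c)=\frac12\max_ic_i$ and $\beta=0\in[0,\rho]^s$. A model with squared error at most $K$ must take different values on each element row and on the zero row. Its provisions therefore form a cover, which can be checked directly.

(iii) Reject if there are more than $2^s$ items. Let the rows be the items and the provisions be the sets. Give the items independent outcomes, uniform on $[0,1/2]$. With probability at least $19/20$, these are pairwise at least $d=4^{-s}/40$ apart. Repeat each row, with its outcome, $\lfloor2K/d^2\rfloor+1$ times, and put $w\equiv1$. Rounding the outcomes to multiples of $1/n$ is absorbed by N(1).

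Suppose that some $s$ sets $S$ separate all items, so that the items occupy distinct entries of a table on $S$. Draw the entries of $f_0$ independently and uniformly from $[0,1/2]$, and draw $\beta$ uniformly from $[0,\rho]^s$. The law of $f$ is within total variation distance $2^s\cdot2s\rho=1/20$ of the law of $f_0$. The constructed input is therefore that close in law to an instance of (1) with uniform $\beta$.

Consequently, with probability at least $1-4/20$, the outcomes are $d$ apart and the algorithm returns a model with squared error at most $K$. A model that takes the same value on two items would have squared error above $K$. So the selected provisions separate all items, which can be checked directly. Since $n\le2^s(2K/d^2+1)$, the total time is $2^{2^{o(s)}}$ times a polynomial. $\square$
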